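# THE MAXIMAL DEVIATION IN LENGTH BIASED REGRESSION WHEN THE RESPONSE CAN BE NEAR ZERO

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local linear estimator for length biased data weights each observation by the reciprocal of its response. These weights have infinite variance when the conditional distribution function of the response is of order $y^{\beta(x)}$ at zero with $\beta(x)\le1$. We find the limit law of the maximal deviation of the estimator over interior points, studentized by its sandwich standard error. We assume a second order power condition at zero, smoothness in the covariate, and an explicit range of bandwidths $h=n^{-\eta+o(1)}$. The law is governed by the two real zeros of a Hermite function of fractional degree, and it holds uniformly through the transition from finite to infinite variance. For $\beta\equiv1$, as with exponential responses, and $1/5<\eta<1/2$, the Bickel–Rosenblatt band has limiting coverage $(1-\alpha)^{\Theta(\eta)}$, where $\Theta(\eta)>1$ is explicit and depends on neither the distribution nor the kernel. If $\beta<1$ somewhere, the coverage tends to zero. Under the same conditions we construct a band with asymptotically exact coverage, uniformly in the unknown function $\beta$.

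*Key words and phrases:* Confidence bands, length biased data, infinite variance, self-normalized processes, Hermite functions.

## 1. Introduction

A confidence band for a regression curve rests on the distribution of the largest standardized error of an estimator. The usual way to find this distribution, due to Bickel and Rosenblatt (1973), is to approximate the error by a Gaussian process. Johnston (1982) and Härdle (1989) took this route in regression, and Chernozhukov *et al.* (2014) give a general modern treatment.

Here we consider a covariate $X\in[0,1]$ and a response $Y>0$, with $m(x)=\boldsymbol E[Y\mid X=x]$. The independent observations $(x_i,y_i)$, $i\le n$, come from the length biased law
$$\boldsymbol P^w(dx,dy)=\frac{y}{\mu_Y}\,\boldsymbol P(dx,dy),\qquad \mu_Y=\boldsymbol E[Y].$$
Thus the observed covariate has density $f^w=f_Xm/\mu_Y$. Cristóbal and Alcalá (2000) and Wu (2000) estimate $m$ by local least squares with weights $1/y_i$. The error of this estimator is driven by the compensated residual $\xi=1-m(X)/Y$, which satisfies
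$$\xi\le1,\qquad \boldsymbol E^w[\xi\mid X]=0,\qquad G(x):=\boldsymbol E^w[\xi^2\mid X=x]=m(x)\boldsymbol E[Y^{-1}\mid X=x]-1 .$$
Cristóbal *et al.* (2004) obtain a Bickel–Rosenblatt band under the assumption $Y>C>0$, which makes $\xi$ bounded.

That assumption excludes the simplest model for a duration. If $Y$ is conditionally exponential, then $G\equiv\infty$. More generally, when the conditional distribution function is of order $y^\beta$ at zero, $-\xi$ has tail index $1+\beta$ under $\boldsymbol P^w$. Length bias therefore places every response with a finite, positive density at zero exactly at the critical index 2. For a single i.i.d. sum this is harmless, since Student's statistic remains asymptotically normal (Giné *et al.* (1997)). We ask whether studentization also saves the band and, if it does not, what replaces the Bickel–Rosenblatt law.

Under the conditions listed below, the band is not saved. For exponential responses and $h=n^{-1/3}$, a nominal 95% band has limiting coverage 87.2%. We obtain this from one limit theorem that covers $\beta<1$, $\beta=1$ and $\beta>1$, and in which $\beta$ may vary with $x$ and with $n$. The theorem also shows how to repair the band.

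The closest earlier work concerns a single self-normalized sum. Logan *et al.* (1973) found its limit law under stable attraction and related the tail of that law to zeros of parabolic cylinder functions. Shao (1997) proved the corresponding moderate deviation theorem on the logarithmic scale. Our constants $\zeta_\pm$ originate in these two papers. Logarithmic accuracy, however, cannot determine a coverage probability, and it does not distinguish the critical index from finite variance. Sharp tail approximations are given by Jing *et al.* (2003) for finite variances, and by Borovkov (2025) for deviations of order $\sqrt n$. The recent results for maxima of self-normalized sums by Su and Zhao (2026) and Wu *et al.* (2026) assume a moment of order greater than two. We know of no earlier determination of the limit law studied here in the infinite variance case.

Fix constants $\eta,\kappa\in(0,1/2)$ and $C_0>1$. "Hölder" will mean Hölder continuous with exponent $\kappa$ and constant $C_0$. Let $F_x$ be the distribution function of $Y/m(X)$ given $X=x$ under $\boldsymbol P$. We use the following conditions.

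**B1.** The kernel $K$ is symmetric and vanishes outside $(-1,1)$. On $(-1,1)$ it is positive and continuously differentiable, and both $K(z)/(1-|z|)$ and $(1-|z|)K'(z)/K(z)$ are bounded.

**B2.** The bandwidth is deterministic and $h=n^{-\eta+o(1)}$. We write $N=nh$.

**B3.** The functions $f_X$ and $m$ take values in $[1/C_0,C_0]$, $f_X$ is Hölder, and $|m''|\le C_0$.

**B4.** There are Hölder functions $\beta,q:[0,1]\to[0,C_0]$ such that
$$|F_x(t)-q(x)t^{\beta(x)}|\le C_0t^{\beta(x)+\kappa},\qquad 0<t\le1,$$
and $q(x)\ge1/C_0$ wherever $\beta(x)\le1+\kappa$.

**B5.** $\int_0^\infty|F_x(t)-F_{x'}(t)|\,dt\le C_0|x-x'|^\kappa$, and $\boldsymbol E^w[\min(\xi^2,1)\mid X=x]\ge1/C_0$.

**B6.** With $\rho(x)=1/\min\{1+\beta(x),2\}$, we have $\eta+\kappa\le1-\rho(x)\le 2\eta/(1-\eta)-\kappa$ for all $x$.

We denote by $\mathcal P$ the class of distributions satisfying B3–B6.

Condition B1 admits the Epanechnikov, biweight and triweight kernels. Conditions B4 and B5 hold for gamma and Weibull responses with a smooth shape parameter $\beta(x)$. Taking $q\equiv0$ and $\beta\equiv2$, they also hold for non-degenerate independent multiplicative errors that are lognormal or bounded away from zero.

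The first inequality in B6 gives uniform consistency, and the second makes the bias negligible. When $\beta\ge1$ and $\kappa$ is small, B6 is the range $1/5<\eta<1/2$ of Cristóbal *et al.* (2004). For $\eta$ in that range it asks only that $\min\beta>\eta/(1-\eta)$.

Section 2 gives the limit law and the coverage of the classical band. Section 3 constructs the corrected band, and Section 4 evaluates the formulas numerically. All proofs are in the Appendix.

## 2. The studentized estimator and the error process

Put $z_i=(x_i-x)/h$, and let $\hat m_x(\cdot)$ be the straight line that minimizes
$$\sum_{i=1}^n\frac1{y_i}K(z_i)\big(y_i-\hat m_x(x_i)\big)^2 .$$
The estimator is $\hat m(x)=\hat m_x(x)=\sum w_iy_i/\sum w_i$, where
$$w_i=\frac1{y_i}K(z_i)(s_2-s_1z_i),\qquad s_j=\sum_{i=1}^n\frac1{y_i}K(z_i)z_i^j .$$
Since $G$ may be infinite, we do not estimate it as Cristóbal *et al.* (2004) do. We use the ordinary sandwich standard error and define the error process $T_n$ by
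$$\hat\sigma(x)^2=\frac{\sum w_i^2\,(y_i-\hat m_x(x_i))^2}{(\sum w_i)^2},\qquad T_n(x)=\frac{\hat m(x)-m(x)}{\hat\sigma(x)} .$$
With probability tending to one, these quantities are well defined on all of $[h,1-h]$.

The limit law has three ingredients. The first is the function
$$H_\gamma(\zeta)=(2-\gamma)\int_0^\infty\big(e^{-\zeta t-t^2/2}-1+\zeta t\big)t^{-1-\gamma}dt,\qquad 1<\gamma<2,$$
extended by $H_2(\zeta)=(\zeta^2-1)/2$. It is a constant multiple of the Hermite function $e^{\zeta^2/4}D_\gamma(\zeta)$, where $D_\gamma$ is the parabolic cylinder function. By Proposition A.1 it has exactly two real zeros $\zeta_\pm(\gamma)$. For $\gamma<2$ they satisfy $\zeta_-<-1$ and $0<\zeta_+<1$. As $\gamma\to2$,
$$\zeta_\pm(\gamma)^2=1-2I_\pm(2-\gamma)+O\big((2-\gamma)^2\big),\qquad I_\pm=\tfrac12\big(1\pm\sqrt{2\pi e}\,\Phi(\mp1)\big), \tag{2.1}$$
where $\Phi$ is the standard normal distribution function.

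The second ingredient is the kernel constant
$$\lambda(\gamma)=\frac2\gamma\left(\frac{\int_{-1}^1K'^2K^{\gamma-2}}{\int_{-1}^1K^\gamma}\right)^{1/2}.$$
By B1 it is finite and continuous on $(1,2]$. At $\gamma=2$ it is the constant of Bickel and Rosenblatt.

The third is the *effective index*
$$\gamma_n(x)=2-\frac{1-\beta(x)}{1-N^{-(1-\beta(x))/2}}, \tag{2.2}$$
read as $2-2/\log N$ when $\beta(x)=1$. For a fixed $\beta\ne1$ it differs from $\min(1+\beta,2)$ by at most a negative power of $n$.

**THEOREM 2.1.** *Assume* B1–B6, *where the distribution in $\mathcal P$ may depend on $n$. Let $J\subset[0,1]$ be a fixed interval. Let $\tau_+$ and $\tau_-$ be positive, deterministic, measurable functions, depending on $n$, such that*
$$\sup_x|\tau_\pm(x)^2-2\log(1/h)|=O(1),\qquad \sup_{|x-x'|\le h}|\tau_\pm(x)^2-\tau_\pm(x')^2|\to0 .$$
*Then*
$$\begin{aligned}&\boldsymbol P^w\big\{\zeta_\pm(\gamma_n(x))\,T_n(x)\le\tau_\pm(x)\ \text{ for both signs and all }x\in J\cap[h,1-h]\big\}\\&\qquad=\exp\left\{-\frac1{2\pi h}\int_J\lambda(\gamma_n(x))\Big(e^{-\tau_+(x)^2/2}+e^{-\tau_-(x)^2/2}\Big)dx\right\}+o(1).\end{aligned}$$

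When $\beta$ is constant, this takes a familiar form. Write $l_h=\sqrt{2\log(1/h)}$.

**COROLLARY 2.1.** *Assume* B1–B6 *for a fixed distribution with constant $\beta$. Put $\gamma=\min(1+\beta,2)$ and*
$$M_n^\pm=l_h\Big(\sup_{h\le x\le1-h}\zeta_\pm(\gamma)T_n(x)-l_h\Big)-\log\frac{\lambda(\gamma)}{2\pi}-\frac{4\eta I_\pm}{1-\eta}\mathbf 1\{\beta=1\}.$$
*Then $(M_n^+,M_n^-)$ converges in law to a pair of independent standard Gumbel variables.*

The shift at $\beta=1$ has a simple source. There the effective index is within $O(1/\log n)$ of 2, but the squared level is of order $\log n$, and the product of the two does not vanish.

Now consider the classical band $\hat m\pm L_h^\alpha\hat\sigma$, where $0<\alpha<1$ and
$$L_h^\alpha=l_h+\frac1{l_h}\log\frac{\lambda(2)}{\pi|\log(1-\alpha)|}.$$

**THEOREM 2.2.** *Assume* B1–B6 *for a fixed distribution. If $\beta(x)<1$ for some $x$, the probability that the classical band covers $m$ on $[h,1-h]$ tends to $0$. If $\beta\ge1$ everywhere, it tends to*
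$$(1-\alpha)^{1+(\Theta(\eta)-1)\,\mathrm{Leb}\{x:\,\beta(x)=1\}},\qquad \Theta(\eta)=\frac12\left(e^{4I_+\eta/(1-\eta)}+e^{4I_-\eta/(1-\eta)}\right).$$
*The function $\Theta$ is increasing and greater than $1$ on $(1/5,1/2)$.*

For $\beta\equiv1$ the limit is $(1-\alpha)^{\Theta(\eta)}$. It does not involve $m$, $f_X$, $K$, or even the height $q$ of the density at zero.

## 3. Construction of the corrected bands

To use Theorem 2.1 we only need to estimate $\gamma_n(x)$ with error $o_P(1/\log n)$. A ratio of two order statistics, in the spirit of Pickands (1975), is enough.

Divide $[0,1]$ into $\lfloor1/h\rfloor$ equal intervals, and put $k_n=\lfloor\sqrt N\rfloor$. Let $y_{(1)}\le y_{(2)}\le\cdots$ be the responses whose covariates lie in the interval containing $x$, and set
$$\hat\beta(x)=\frac{\log2}{\log\big(y_{(2k_n)}/y_{(k_n)}\big)}-1 .$$
If $y_{(k_n)}>\hat m(x)N^{-1/4}\log N$, small responses are too rare to matter, and we put $\hat\gamma(x)=2$. Otherwise $\hat\gamma(x)$ is given by (2.2) with $\hat\beta$ in place of $\beta$. We also put $\hat\gamma(x)=2$ if this rule does not produce a number in $(1,2]$.

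**THEOREM 3.1.** *Under* B1–B6, *uniformly over $\mathcal P$,*
$$\sup_{h\le x\le1-h}|\hat\gamma(x)-\gamma_n(x)|=o_P(1/\log n).$$

Let $\hat\tau(x)^2=2\log\{\lambda(\hat\gamma(x))/(\pi h|\log(1-\alpha)|)\}$, and define
$$\mathcal C_n(x)=\left[\hat m(x)-\frac{\hat\tau(x)\hat\sigma(x)}{\zeta_+(\hat\gamma(x))},\ \ \hat m(x)+\frac{\hat\tau(x)\hat\sigma(x)}{|\zeta_-(\hat\gamma(x))|}\right].$$

**THEOREM 3.2.** *Under* B1–B6,
$$\sup_{\boldsymbol P\in\mathcal P}\Big|\boldsymbol P^w\{m(x)\in\mathcal C_n(x)\text{ for all }x\in[h,1-h]\}-(1-\alpha)\Big|\to0 .$$

The estimator and its standard error are unchanged. The user need not know where $G$ is finite, and regions of finite and infinite variance may occur along the same curve.

## 4. A brief numerical illustration

We have $I_+\approx0.8278$ and $I_-\approx-1.2385$. Table 1 evaluates Theorem 2.2 for $\beta\equiv1$. Its entries are limits computed from the formula, not simulation results, and we make no claim about the speed of convergence.

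Table 1. Limiting coverage of the classical band when $\beta\equiv1$.

| $\eta$ | $\Theta(\eta)$ | nominal 0.90 | nominal 0.95 | nominal 0.99 |
|---|---|---|---|---|
| $\downarrow1/5$ | 1.289 | 0.873 | 0.936 | 0.987 |
| $1/4$ | 1.604 | 0.845 | 0.921 | 0.984 |
| $1/3$ | 2.660 | 0.756 | 0.872 | 0.974 |
| $2/5$ | 4.565 | 0.618 | 0.791 | 0.955 |
| $\uparrow1/2$ | 13.71 | 0.236 | 0.495 | 0.871 |

Further undersmoothing, the usual response to poor coverage, makes the limit worse.

For gamma responses with shape $1/2$ the relevant zeros are $\zeta_+(3/2)\approx0.55$ and $\zeta_-(3/2)\approx-1.75$. To first order, the lower arm of the classical band must be multiplied by about $1.8$ and the upper arm by about $0.57$. Intuitively, a window that happens to lack small responses gives both too high an estimate and too small a standard error. For the Epanechnikov kernel the remaining constant is $\lambda(\gamma)^2=4(2\gamma+1)/\{\gamma^3(\gamma-1)\}$.

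## Appendix

We work with an arbitrary sequence of distributions in $\mathcal P$, which gives uniformity. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

The function $y/(1-e^{-y})$ has derivative in $(0,1)$. Hence $\gamma_n(x)$ is a 1-Lipschitz function of $\beta(x)$, and
$$0<2-\gamma_n(x)\le(1-\beta(x))_++2/\log N .$$
By B6, $\beta$ is bounded away from zero. So there is $\gamma_0>1$ with $\gamma_n\ge\gamma_0$ for large $n$.

Besides the inequalities of Doob and Bernstein, we use two classical bounds.

* For independent centered variables and $1\le\nu\le2$, $\boldsymbol E|\sum U_i|^\nu\le2\sum\boldsymbol E|U_i|^\nu$ (von Bahr and Esseen (1965)).
* For any random variable, $\sup_y\boldsymbol P\{y\le U\le y+1\}\le C\int_{-1}^1|\boldsymbol Ee^{itU}|\,dt$ (Esseen (1968)).

### A.1 *Preliminary results about the Hermite function*

A *test function* is a $\varphi\in C^3(\mathbb R)$ with $\varphi(0)=0$ and $\|\varphi\|:=\max_{1\le j\le3}\sup|\varphi^{(j)}|<\infty$. For $1<\gamma<2$ put
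$$\mathcal L\varphi=\mathcal L_\gamma\varphi=(2-\gamma)\int_0^\infty\big(\varphi(-t)+t\varphi'(0)\big)t^{-1-\gamma}dt .$$
Define $\varphi_0$ by $\varphi(u)=\varphi'(0)u+\frac12\varphi''(0)\min(u^2,1)+\varphi_0(-u)$. Then $|\varphi_0'(t)|\le2\|\varphi\|\min(t^2,1)$, and
$$\mathcal L_\gamma\varphi=\frac{\varphi''(0)}\gamma+\frac{2-\gamma}\gamma\int_0^\infty\varphi_0'(t)t^{-\gamma}dt. \tag{A.1}$$
This extends $\mathcal L_\gamma$ continuously to $\gamma=2$. On $[\gamma_0,2]$ we have $|\mathcal L\varphi|\le C\|\varphi\|$, and $\mathcal L\varphi$ is bounded away from zero for each fixed $\varphi\ge0$ with $\varphi''(0)>0$. Also $\mathcal L[\varphi(k\,\cdot)]=k^\gamma\mathcal L\varphi$ for $k>0$.

Put
$$\psi(u)=\zeta u-u^2/2,\qquad g=e^\psi,\qquad \psi_1=u\psi'=\zeta u-u^2,\qquad \psi_2=u\psi_1'=\psi_1-u^2 .$$
Then $H_\gamma(\zeta)=\mathcal L[g-1]$.

**PROPOSITION A.1.** *For $1<\gamma\le2$, $H_\gamma$ has exactly two real zeros $\zeta_\pm(\gamma)$. They are smooth in $\gamma$ and satisfy* (2.1). *For $\gamma<2$, $\zeta_-<-1$ and $0<\zeta_+<1$. If $\zeta$ is either zero and $c_0=\mathcal L[u^2g]$, then*
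$$\begin{gathered}\mathcal L[g-1]=\mathcal L[\psi_1g]=0,\qquad \mathcal L[\psi_1^2g]=-\mathcal L[\psi_2g]=c_0,\\ \mathcal L[\psi g]=c_0/2,\qquad \mathcal L[\psi\psi_1g]=\gamma c_0/2 .\end{gathered} \tag{A.2}$$

PROOF. By (A.1), $H$ is smooth on $(1,3)\times\mathbb R$. Let $\gamma<2$. Then $H_\gamma''=\mathcal L[u^2g]$ is positive and decreasing in $\zeta$. So $H_\gamma$ is strictly convex and tends to $+\infty$ at $-\infty$.

For $t>0$ we have $e^{t-t^2/2}<1+t$ and $e^{-t-t^2/2}>1-t$. Thus $H_\gamma(-1)<0$ and $H_\gamma(1)>0$, and clearly $H_\gamma(0)<0$. This locates the two zeros. They are simple, also at $\gamma=2$, and hence smooth in $\gamma$.

For $\zeta=\pm1$, two integrations by parts give
$$\lim_{\gamma\to2}\frac{H_\gamma(\zeta)}{2-\gamma}=\int_0^\infty\frac{e^{-\zeta t-t^2/2}-1+\zeta t}{t^3}\,dt=\frac12\int_0^\infty(2\zeta+t)e^{-\zeta t-t^2/2}dt=I_\pm .$$
Since $H_2'(\pm1)=\pm1$, implicit differentiation gives (2.1).

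Differentiating the scaling relation at $k=1$ gives $\mathcal L[u\varphi']=\gamma\mathcal L\varphi$ for $\varphi=g-1$, $\psi_1g$ and $\psi g$. Together with $\psi=\psi_1+u^2/2$, this yields (A.2). □

### A.2 *Comparison with a stable Lévy measure*

The next result explains the effective index. At the scale relevant to a band, the residuals in one window behave like the jumps of a stable process of index $\gamma_n$.

**PROPOSITION A.2.** *Fix $\Delta>0$, let $x_0\in[0,1]$ depend on $n$, and put $\gamma=\gamma_n(x_0)$ and $A=\log n$. There are $b=b_n>0$ and $\epsilon_n\to0$ such that*
$$\big|Nf^w(x)\boldsymbol E^w[\varphi(b\xi)\mid X=x]-A\mathcal L_\gamma\varphi\big|\le\epsilon_n\|\varphi\|$$
*for all test functions $\varphi$ and all $x\in[0,1]$ with $|x-x_0|\le\Delta h$.*

PROOF. Write $\beta=\beta(x_0)$, $d=1-\beta$ and $\delta=2-\gamma$, and take $\|\varphi\|\le1$. Let
$$\Sigma(x)=\boldsymbol E^w[\min(\xi^2,b^{-2})\mid X=x],$$
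and choose $b$ so that
$$Nf^w(x_0)\,b^2\,\Sigma(x_0)=2A/\gamma. \tag{A.3}$$
By B5 and $\boldsymbol E^w[|\xi|\mid X]\le2$, such a $b$ exists and $c/N\le b\le C\sqrt{A/N}$. Passing to subsequences, we may assume $\beta\to\beta_*$.

Put $\bar q=q\beta/(1+\beta)$. By B4, for $t\ge1$,
$$\boldsymbol P^w\{-\xi>t\mid X=x\}=\int_{[0,1/(1+t))}y\,dF_x(y)=t^{-1-\beta(x)}\big(\bar q(x)+O(t^{-\kappa})\big). \tag{A.4}$$
We treat separately the three terms in the decomposition of $\varphi$. The linear term has expectation zero.

*The quadratic term.* Since $\xi\le1$,
$$\Sigma(x)=\boldsymbol E^w[\min(\xi^2,1)\mid X=x]+\int_1^{1/b}2t\,\boldsymbol P^w\{-\xi>t\mid X=x\}\,dt. \tag{A.5}$$
By B4 and B5 this gives $\Sigma(x_0)\asymp1+\int_1^{1/b}t^{-\beta}dt$.

Split the integral in (A.5) at $t_*=n^{c'}$, with $c'$ small. The function $y\min\{(1-1/y)^2,t_*^2\}$ is $Ct_*^2$-Lipschitz. So by B5, $\boldsymbol E^w[\min(\xi^2,t_*^2)\mid X=x]$ changes by $O(t_*^2h^\kappa)$ between $x_0$ and $x$. On $[t_*,1/b]$ the tails (A.4) at $x$ and $x_0$ differ by at most $Ct^{-1-\beta}(t_*^{-\kappa}+h^\kappa\log n)$.

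Hence $\Sigma(x)=\Sigma(x_0)(1+O(n^{-c}))$. By (A.3), the quadratic term contributes $A\varphi''(0)/\gamma+o(1)$. In view of (A.1), it remains to prove
$$Nf^w(x)\boldsymbol E^w[\varphi_0(-b\xi)\mid X=x]=\frac{A\delta}\gamma\int_0^\infty\varphi_0'(t)t^{-\gamma}dt+o(1). \tag{A.6}$$

*The remainder.* If $\beta_*>1$, then $\xi$ has a bounded conditional moment of some order $2+c\le3$. The left side of (A.6) is $O(Nb^{2+c})=o(1)$, and $A\delta\to0$.

Let $\beta_*\le1$, and put $B=Nf^w(x_0)\bar q(x_0)b^{1+\beta}$. By (A.4) and integration by parts, the left side of (A.6) equals
$$B\int_0^\infty\varphi_0'(t)t^{-1-\beta}dt+O(Bn^{-c}+Nb^3).$$
The integral is bounded and Lipschitz in the exponent $1+\beta=2-d$ on compact subsets of $(1,3)$. It is therefore enough to show that
$$B=A\delta/\gamma+o(1),\qquad A\delta\,|\delta-d|\to0. \tag{A.7}$$

If $\beta_*<1$, then (A.3)–(A.5) give $A/\gamma=(B/d)(1+O(n^{-c}))$, while $\delta=d+O(n^{-c})$. So (A.7) holds.

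If $\beta_*=1$, put $D(t)=d/(1-e^{-dt})$, $t_0=\frac12\log N$ and $t_1=\log(1/b)$. Then $\delta=D(t_0)$ and $t_0\asymp t_1\asymp\log n$. Direct calculation gives $De^{-dt}\le|d|+1/t$ and
$$-D'=D(D-d)=D^2e^{-dt}=\frac{d^2}{4\sinh^2(dt/2)}\le t^{-2}. \tag{A.8}$$
This proves the second part of (A.7).

Next, (A.3)–(A.5) give $A/\gamma=B\{1/D(t_1)+O(e^{-dt_1})\}$. Since $D(t_1)e^{-dt_1}\to0$, (A.8) yields $B=(A/\gamma)\{D(t_1)+O(t_1^{-2})\}$. Finally, $c\le\Sigma(x_0)\le Ct_1e^{|d|t_1}$ and $d\to0$, so (A.3) gives $t_1-t_0=o(\log n)$. By (A.8), $D(t_1)=\delta+o(1/\log n)$, which proves the first part of (A.7). □

### A.3 *High excursions of a self-normalized Poisson process*

Fix $\Delta>0$. For each $n$ consider a Poisson process of points $(z,v)$ in $[-2,\Delta+2]\times\mathbb R$ with finite intensity $dz\,\mu_z(dv)$. Assume that for all $z$ and all test functions,
$$\int v\,d\mu_z=0,\qquad \Big|\int\varphi\,d\mu_z-A\mathcal L_\gamma\varphi\Big|\le\epsilon_n\|\varphi\|, \tag{A.9}$$
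where $A\to\infty$, $\epsilon_n\to0$, and $\gamma\in[\gamma_0,2]$ may depend on $n$. Summing over the points, put
$$S(s)=\sum K(z-s)v,\qquad V(s)^2=\sum K(z-s)^2v^2,\qquad Z=S/V,$$
with $0/0=0$.

**PROPOSITION A.3.** *If $\tau>0$ and $\tau^2\asymp A$, then for each sign*
$$\boldsymbol P\Big\{\sup_{0\le s\le\Delta}\zeta_\pm(\gamma)Z(s)>\tau\Big\}=(1+o(1))\frac{\Delta\lambda(\gamma)}{2\pi}e^{-\tau^2/2}.$$
*The probability that both events occur is $o(e^{-\tau^2/2})$.*

The proof linearizes the ratio as in Shao (1997) and uses the double sum method of Pickands (1969). Local approximations of this kind for non-Gaussian fields appear in Rabinowitz and Siegmund (1997) and Chan and Lai (2006).

PROOF. We may assume that $\gamma$ converges. Fix a sign, and write $\zeta=\zeta_\pm(\gamma)$ and $a=\tau^2/2$. Multiplying the marks by a constant $k\asymp1$ leaves $Z$ unchanged and replaces $A$ by $k^\gamma A$. So we may assume
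$$Ac_0\int K^\gamma=\tau^2 .$$
By scaling, (A.9) gives, for $0<k\le C$,
$$\int\varphi(kv)\,d\mu_z=Ak^\gamma\mathcal L\varphi+O(\epsilon_nk\|\varphi\|)=O\big((\tau^2k^\gamma+k)\|\varphi\|\big). \tag{A.10}$$
Define the field
$$\ell(s,r)=\sum\psi\big(e^rK(z-s)v\big)=\zeta e^rS(s)-\tfrac12e^{2r}V(s)^2 .$$
Then $\zeta Z(s)>\tau$ if and only if $\sup_r\ell(s,r)>a$.

We first record a maximal bound. Let $E$ be an interval of values of $z$, and let $0<k\le1$. Applying (A.10) to $\sqrt{1+u^2}-1$ gives
$$\Gamma:=\int_E\int\min(k^2v^2,k|v|)\,d\mu_z\,dz\le C|E|(\tau^2k^\gamma+k).$$
Call a point over $E$ *large* if $k|v|>1$, and *small* otherwise. The number of large points is Poisson with mean at most $\Gamma$.

Let $M$ be the largest absolute partial sum of $kv$ over the small points, taken in the order of $z$. These partial sums have independent increments, jumps at most 1 and variance at most $\Gamma$. Because $\int v\,d\mu_z=0$, their means are at most $\Gamma$ in absolute value. Doob's inequality gives, for fixed $t>0$,
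$$\boldsymbol Ee^{tM}\le8e^{C_t\Gamma},\qquad \boldsymbol EM\le\Gamma+2\sqrt\Gamma. \tag{A.11}$$
By summation by parts, the sum of $K(z-s)v$ over the small points is at most $M/k$ times the supremum plus the variation of $K(\cdot-s)$ on $E$, in absolute value.

*Step 1: restriction to bounded $r$.* We show that for a large constant $R$,
$$\boldsymbol P\{\ell(s,r)>a\text{ for some }s\in[0,\Delta],\ |r|\ge R\}\le Ce^{-\tau^2}. \tag{A.12}$$
Take $E=[-2,\Delta+2]$.

For $r\le-R$, let $k$ be a small constant. Since $\psi\le\zeta^2/2$, the Poisson tail bound shows that the large points contribute at most $a/2$, except with probability $e^{-\tau^2}$. The small points contribute at most $Ce^{-R}M/k$. For large $R$, (A.11) shows that this exceeds $a/2$ with probability at most $Ce^{-\tau^2}$.

For $r\ge R$, take $k=1$ and use $|Kv|\le1+K^2v^2$ for the large points. Outside an event of probability $Ce^{-\tau^2}$, we get $|S|\le C\tau^2+V^2$ for all $s$. If $R$ is large, $\ell(s,r)>0$ then forces $V(s)^2\le Ce^{-R}\tau^2$.

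Now $V(s)^2\ge c\sum_{z\in E'}v^2$, where $E'$ is the interval $[i/2,(i+1)/2]$ containing $s$. For a large constant $k'$,
$$\boldsymbol P\Big\{\sum_{z\in E'}v^2\le\tau^2/k'^2\Big\}\le\exp\Big\{\tau^2-\tfrac12Ak'^\gamma\mathcal L[1-e^{-u^2}]+o(1)\Big\}\le e^{-\tau^2}.$$
There are finitely many such intervals, so (A.12) follows.

*Step 2: the field on a small square.* Fix $L\ge1$. In Steps 2 to 4, constants may depend on $L$ and $R$. Let $Q=(s,r)+\tau^{-1}[-L,L]^2$, where $s\in[-\frac12,\Delta+\frac12]$ and $|r|\le R+1$ may depend on $n$. Translate so that $s=0$.

Put $d_\tau=(\log\tau)/\tau$. Call $\{|z|\le1-d_\tau\}$ the *core* and $\{||z|-1|<d_\tau\}$ the *edge*. No other point affects $\ell$ on $Q$. For $w\in[-L,L]^2$ split the sum accordingly:
$$\ell\big((s,r)+w/\tau\big)=U(w)+U^e(w).$$
Put $U=U(0)$, $W=\nabla U(0)$ and
$$\Omega=\sup_w|U(w)-U|+\sup_wU^e(w)_++L(|W_1|+|W_2|).$$
Thus $\sup_Q\ell\le U+\Omega$. With $\iota=\lim\int K'^2K^{\gamma-2}/\int K^\gamma$, also put
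$$\Xi=\sup_w\big|U(w)+U^e(w)-U-w\cdot W+\tfrac12(\iota w_1^2+w_2^2)\big| .$$

For $|p-1|\le1/\tau$, let $\boldsymbol P_p$ have density $e^{pU}/\boldsymbol Ee^{pU}$. Under $\boldsymbol P_p$ the process is Poisson, with its intensity multiplied on the core by $g(u)^p$, where $u=e^rK(z)v$. We claim the following.

(a) $\boldsymbol E_pe^{t\Omega}\le C_t$ for each fixed $t$.

(b) If $r=0$, then $\Xi\to0$ in $\boldsymbol P_1$-probability.

(c) $|\boldsymbol E_pe^{itU}|\le e^{-c\tau^2t^2}$ for $t$ in any fixed bounded interval. By Esseen's inequality, $U$ therefore falls in any unit interval with probability at most $C/\tau$.

On each of the two edge intervals, the kernel and its variation are $O(d_\tau)$. Apply (A.11) with $k=d_\tau$, for which $\Gamma=O(\tau^{1-\gamma_0}\log^3\tau)\to0$. Since $\psi\le\zeta^2/2$, the variable $\sup U^e_+$ has bounded exponential moments. With probability tending to one there is no large point, and the sum of $k^2v^2$ over the small points has mean at most $\Gamma$. Hence $\sup|U^e|\to0$ in probability.

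On the core, $U(w)=\sum\psi(e^\theta u)$, where
$$\theta=w_2/\tau+\log K(z-w_1/\tau)-\log K(z).$$
Put $\vartheta(z)=1/\{\tau(1-|z|)\}\le1/\log\tau$. By B1, $\theta$ and its first derivatives in $w$ are $O(\vartheta)$, and
$$\tau^2\vartheta^2K^\gamma\le C(1-|z|)^{\gamma_0-2},\qquad \vartheta K\le C/\tau. \tag{A.13}$$
The first bound is integrable.

The derivatives of $U(w)$ are
$$\partial_iU(w)=\sum\partial_i\theta\,\psi_1(e^\theta u),\qquad \partial_1\partial_2U(w)=\sum\partial_1\theta\,\partial_2\theta\,\psi_2(e^\theta u).$$
Each has the form $\sum\chi$, where $\chi$ is a combination of $u$ and $u^2$ with coefficients $O(\vartheta)$. Fix a real $t$. Because $g$ has Gaussian decay, in the norm $\|\cdot\|$ we have
$$(e^{t\chi}-1)g^p=t\,\partial_i\theta\,\psi_1g+O(\vartheta^2)$$
for the first derivatives. For the mixed derivative the left side is $O(\vartheta^2)$. Since $\mathcal L[\psi_1g]=0$, (A.10) and (A.13) give
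$$\log\boldsymbol E_p\,e^{t\sum\chi}=\int_{\rm core}\int(e^{t\chi}-1)g^p\,d\mu_z\,dz=O(1),$$
uniformly in $w$. Now (a) follows from the inequalities of Jensen and Hölder and the elementary bound
$$\sup_w|U(w)-U|\le C\int_{[-L,L]^2}\big(|\partial_1U|+|\partial_2U|+|\partial_1\partial_2U|\big)dw .$$

For (b), fix $w$ and put $\theta_0=(w_2-w_1K'(z)/K(z))/\tau$. Then $\tau(\theta-\theta_0)\to0$ for each $z$. The summand of $U(w)-U-w\cdot W$ is
$$(\theta-\theta_0)\psi_1(u)+\tfrac12\theta^2\psi_2(u)+O(\vartheta^3)u+O(\vartheta^3)u^2 .$$
By (A.2), (A.10), (A.13) and dominated convergence, the $\boldsymbol P_1$-mean of the sum is
$$-\tfrac12Ac_0\int_{\rm core}\theta^2K^\gamma\,dz+o(1)=-\tfrac12(\iota w_1^2+w_2^2)+o(1).$$
The cross term vanishes because $K$ is symmetric. The variance is at most
$$C\int_{\rm core}\{(\theta-\theta_0)^2+\vartheta^4\}(\tau^2K^\gamma+K)\,dz\to0 .$$
Moreover, $|U(w)-U(w')|$ is at most $C|w-w'|^{1/2}$ times the sum of the $L^2$ norms of the three derivatives. These norms are bounded in probability, so the convergence is uniform in $w$. This proves (b).

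For (c), restrict to $|z|\le\frac12$ and $|v|\le c'$, with $c'$ small. There $(1-\cos t\psi(u))g(u)^p\ge ct^2v^2$. Applying (A.9) to $v^2$ times a smooth cutoff gives
$$\int_{|v|\le c'}v^2\,d\mu_z\ge c\tau^2. \tag{A.14}$$
Since $-\log|\boldsymbol E_pe^{itU}|=\int_{\rm core}\int(1-\cos t\psi)g^p\,d\mu_z\,dz$, (c) follows.

*Step 3: upper bounds for one square.* The edge contributes $o(\tau^{-2})$ to $\int K^\gamma$. Hence (A.2) and (A.10) give
$$\log\boldsymbol Ee^{pU}=(p-1)ae^{\gamma r}+O\big(\tau^2(p-1)^2\big)+o(1). \tag{A.15}$$
Choose $p=1-\operatorname{sign}(r)/\tau$. Then $e^{-pa}\boldsymbol Ee^{pU}\le Ce^{-a-c\tau|r|}$. For any event $\mathcal B$, it follows that
$$\boldsymbol P\{U+\Omega>a-1,\ \mathcal B\}\le Ce^{-a-c\tau|r|}\,\boldsymbol E_p\big[e^{-p(U-a)};\ U-a>-1-\Omega,\ \mathcal B\big].$$

To separate $U$ from $\Omega$ and $\mathcal B$, color the points independently with three equally likely colors. The color classes are independent Poisson processes. Each satisfies (a)–(c) by the same proof, with the quadratic form in $\Xi$ divided by 3. Also
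$$U=\sum_iU^{(i)},\qquad \Omega\le3\max_i\Omega^{(i)},\qquad \Xi\le3\max_i\Xi^{(i)}.$$

Suppose $\mathcal B\subset\bigcup_j\mathcal B_j$, where $\mathcal B_j$ depends only on color $j$. For each pair $(i,j)$, integrate first over a color different from both, and apply (c) to that color. This bounds the last expectation by
$$\frac C\tau\sum_{i,j}\boldsymbol E_p\big[e^{3p\Omega^{(i)}};\mathcal B_j\big]\le\frac C\tau\max_j\boldsymbol P_p(\mathcal B_j)^{1/2}.$$
Using (a) and (b), we obtain for all $y\ge0$ and each fixed $\epsilon>0$,
$$\boldsymbol P\{U+\Omega>a-1,\ \Omega\ge y\}\le C\tau^{-1}e^{-a-c\tau|r|-y}, \tag{A.16}$$
$$\boldsymbol P\{U+\Omega>a-1,\ \Xi>\epsilon\}=o(\tau^{-1}e^{-a})\qquad\text{if }r=0. \tag{A.17}$$

*Step 4: the exact probability for a square with $r=0$.* In limiting expressions, $\gamma$ stands for its limit. Under $\boldsymbol P_1$, by (A.2), (A.10) and (A.13), the vector $((U-a)/\tau,W_1,W_2)$ has mean $o(1)$. Its covariance matrix tends to
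$$\begin{pmatrix}\sigma^2&0&\gamma/2\\0&\iota&0\\\gamma/2&0&1\end{pmatrix},\qquad \sigma^2=\lim\mathcal L[\psi^2g]/c_0>0 .$$
The fourth cumulants of its coordinates are $O(\int_{\rm core}\vartheta^4(\tau^2K^\gamma+K))=o(1)$. For Poisson sums this is Lyapunov's condition, so the vector converges to a Gaussian vector $(U_*,W_*)$.

We need a local limit in the first coordinate, and use the Fourier device in Breiman (1968, Chapter 10). Let
$$f_0(y)=\frac{\sin^2y}{y^2}+\frac{\sin^2(y-1)}{(y-1)^2}\ge\frac c{1+y^2}.$$
Its Fourier transform $\hat f_0$ is continuous with compact support. For fixed $t\in\mathbb R$ and $\omega\in\mathbb R^2$,
$$\tau\boldsymbol E_1\big[f_0(U-a)e^{it(U-a)+i\omega\cdot W}\big]=\frac1{2\pi}\int\hat f_0(t'/\tau-t)\,\boldsymbol E_1e^{it'(U-a)/\tau+i\omega\cdot W}dt' .$$
On $|z|\le\frac12$ the summand of $\omega\cdot W$ is $O(1/\tau)\psi_1(u)$. So the proof of (c) bounds the integrand by $Ce^{-ct'^2}$. By dominated convergence and Lévy's continuity theorem, we have weak convergence of finite measures:
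$$\tau f_0(y)\,\boldsymbol P_1\{U-a\in dy,\ W\in dw\}\ \Longrightarrow\ \frac{f_0(y)\,dy}{\sigma\sqrt{2\pi}}\ \boldsymbol P\{W_*\in dw\mid U_*=0\}.$$

Put
$$\Psi(W)=\max_{w\in[-L,L]^2}\{w\cdot W-\tfrac12(\iota w_1^2+w_2^2)\},$$
so that $0\le\Psi(W)\le\Omega$ and $|\sup_Q\ell-U-\Psi(W)|\le\Xi$. For fixed $y_0>0$ and $|t|<1$, integrate the function
$$e^{-y}\,\mathbf 1\{y+\min(\Psi,y_0)>t\}/f_0(y).$$
It is bounded, and continuous almost everywhere for the limit measure. Since $\boldsymbol Ee^U\to1$ by (A.15),
$$\tau e^a\,\boldsymbol P\{U+\min(\Psi(W),y_0)>a+t\}\to\frac{e^{-t}}{\sigma\sqrt{2\pi}}\boldsymbol E\big[e^{\min(\Psi(W_*),y_0)}\mid U_*=0\big].$$
Let $y_0\to\infty$ using (A.16). Then take $t=\pm\epsilon$, use (A.17), and let $\epsilon\to0$. This gives
$$\tau e^a\,\boldsymbol P\{\sup\nolimits_Q\ell>a\}\to\mathcal H_L:=\frac1{\sigma\sqrt{2\pi}}\boldsymbol E\big[e^{\Psi(W_*)}\mid U_*=0\big]. \tag{A.18}$$
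The convergence is uniform in $s$, because the sequence of centers was arbitrary.

Given $U_*=0$, the coordinates of $W_*$ are independent, with variances $\iota$ and $1-\gamma^2/(4\sigma^2)$. So the expectation in (A.18) factorizes. Direct integration shows that the first factor is $1+2L\sqrt{\iota/2\pi}$. As $L\to\infty$, the second increases to $\boldsymbol E[e^{W_{*2}^2/2}\mid U_*=0]=2\sigma/\gamma$. Therefore
$$\lim_{L\to\infty}\frac{\mathcal H_L}{2L}=\frac{\sqrt\iota}{\pi\gamma}=\frac{\lambda(\gamma)}{2\pi}. \tag{A.19}$$

*Step 5: two squares.* Take squares $Q$ and $Q'$ with $L=1$ and centers $(s,r)$ and $(s',r')$. Let $k(z)=e^rK(z-s)$ on the core of $Q$ and $k(z)=0$ elsewhere. Define $k'(z)$ likewise for $Q'$. Since $\boldsymbol Ee^U$ and $\boldsymbol Ee^{U'}$ tend to 1,
$$\log\boldsymbol Ee^{(U+U')/2}=o(1)-\frac12\iint\Big(\sqrt{g(kv)}-\sqrt{g(k'v)}\Big)^2d\mu_z\,dz. \tag{A.20}$$
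For small $|v|$ the integrand is at least $c(k-k')^2v^2$. Removing the edges changes the kernels by $o(1/\tau)$ in $L^2$, and
$$\|e^rK(\cdot-s)-e^{r'}K(\cdot-s')\|_2^2\ge e^{r+r'}\|K(\cdot-s)-K(\cdot-s')\|_2^2\ge c(s-s')^2 .$$
By (A.14), we conclude that $\boldsymbol Ee^{(U+U')/2}\le Ce^{-2y}$, where $y=c\tau^2(s-s')^2$.

The proof of (c) also applies to $(U+U')/2$ under the measure tilted by $e^{(U+U')/2}$. Hence
$$\boldsymbol P\{(U+U')/2>a-y\}\le C\tau^{-1}e^{-a-y}.$$
If $\ell$ exceeds $a$ on both squares, then either this event occurs or $\max(\Omega,\Omega')\ge y$. By (A.16), the joint probability is at most $C\tau^{-1}e^{-a-y}$. Taking the geometric mean of this bound and the two bounds for single squares gives
$$\boldsymbol P\{\sup\nolimits_Q\ell>a,\ \sup\nolimits_{Q'}\ell>a\}\le C\tau^{-1}e^{-a}\,e^{-c\{\tau^2(s-s')^2+\tau|r|+\tau|r'|\}}. \tag{A.21}$$

Now let the two squares belong to the fields of opposite signs, each with its own $g$ and its own bounded rescaling of the marks. For small $|v|$, the two square roots in (A.20) then lie on opposite sides of 1. So the integrand is at least $ck^2v^2$, and $\boldsymbol Ee^{(U+U')/2}\le Ce^{-c\tau^2}$. Markov's inequality and (A.16) bound the joint probability by $Ce^{-a-c\tau^2}$. Summing over $O(\tau^4)$ pairs and adding (A.12) proves the last assertion of the proposition.

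*Step 6: summation.* Cover $[0,\Delta]\times[-R,R]$ by a grid of squares of side $2/\tau$, with one row centered on $r=0$. For an odd integer $L$, group the squares in the strip $|r|\le L/\tau$ into $\Delta\tau/(2L)+O(1)$ big squares of side $2L/\tau$.

By (A.16), the squares outside the strip contribute at most $Ce^{-a-cL}$. By (A.21), the pairs of squares lying in different big squares contribute at most $Ce^{-a}/L$ in total. The constants here are those for the small squares and do not depend on $L$. Bonferroni's inequalities, (A.12) and (A.18) now give
$$\limsup_n\Big|e^a\,\boldsymbol P\Big\{\sup_{0\le s\le\Delta}\zeta Z(s)>\tau\Big\}-\frac{\Delta\mathcal H_L}{2L}\Big|\le\frac CL .$$
Let $L\to\infty$ and use (A.19). □

### A.4 *Reduction of the error process*

Put $S_j(x)=\sum_iK(z_i)z_i^j\xi_i$, $V(x)^2=\sum_iK(z_i)^2\xi_i^2$ and $Z_n=S_0/V$. Let $\tilde Z_n$ be the same ratio computed from the first $n'$ terms of the same i.i.d. sequence, where $n'$ is an independent Poisson variable with mean $n$.

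**PROPOSITION A.4.** *Uniformly on $[h,1-h]$, both $\hat m-m$ and $T_n-\tilde Z_n$ are $O_P(n^{-c})$.*

PROOF. Fix a small $\epsilon>0$. Divide $[0,1]$ into finitely many pieces such that, on the $3h$-neighborhood of each piece, $\rho(x)$ is within $\epsilon$ of one of its values, denoted $\rho$. It suffices to treat one piece, using only the observations in its neighborhood.

We write $\lesssim$ for an inequality up to a factor $n^{C\epsilon}$, valid on the whole piece with probability tending to one. The constants in exponents do not depend on $\epsilon$. Put $\nu=1/(\rho+2\epsilon)\in(1,2)$. By (A.4), the conditional $\nu$th moments of $\xi$ are bounded.

*Consistency.* Condition on the covariates and order the observations by them. Summation by parts and the inequalities of Doob and von Bahr–Esseen give $\sup|S_j|=O_P(n^{1/\nu})$ for $j\le2$. By B6, $|S_j|\lesssim n^\rho\lesssim Nn^{-\kappa}$.

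The Kolmogorov–Smirnov bound and summation by parts also give
$$\sum_iK(z_i)z_i^j=Nf^w(x)\int z^jK(z)\,dz+O(Nh^\kappa)+O_P(\sqrt n).$$
Since $1/y_i=(1-\xi_i)/m(x_i)$ and $1-\xi_i>0$, it follows that
$$s_j/N=\frac{f^w(x)}{m(x)}\int z^jK(z)\,dz+O_P(n^{-c}).$$
In particular $s_1/s_2=O_P(n^{-c})$.

Let $m_x$ be the tangent line to $m$ at $x$. For $|z_i|\le1$,
$$1-m_x(x_i)/y_i=\xi_i+O(h^2)(1-\xi_i). \tag{A.22}$$
The normal equations now give $\hat m_x(t)-m(t)=O_P(n^{-c})$, uniformly in $x$ and $|t-x|\le h$.

*A lower bound for $V$.* Divide the line into intervals of length $h/2$. Then $V(x)^2$ is at least $c$ times the sum of $\xi_i^2$ over the interval containing $x$. By B5 and Bernstein's inequality, $\inf V^2\ge cN$ with probability tending to one.

If $\rho>\frac12+\epsilon$, then $\beta<1$ on the piece. By (A.4), an interval contains no residual with $|\xi_i|>N^{\rho-2\epsilon}$ with probability at most $\exp(-cN^\epsilon)$. In all cases, therefore, $V\gtrsim N^\rho$.

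*An upper bound for $S_j/V$.* Cover the piece by $O(1/h)$ intervals of length $3h$, so that each window lies in one of them. With probability tending to one, each interval contains $O(N)$ observations, of which at most $\log n$ have $|\xi_i|>N^{1/\nu}$. By the Cauchy–Schwarz inequality, these large residuals contribute at most $\sqrt{\log n}\,V$ to $|S_j|$.

Given the covariates, the variables $N^{-1/\nu}\xi_i\mathbf 1\{|\xi_i|\le N^{1/\nu}\}$ in one interval are bounded by 1. The sums of their variances and of their absolute means are bounded. By the maximal form of Bernstein's inequality, their partial sums are $O_P(\log n)$, simultaneously in all intervals. Summation by parts gives $|S_j|\lesssim V$.

*The comparison.* Put $K_i=K(z_i)(1-z_is_1/s_2)$. Since $\sum w_iz_i=0$,
$$T_n(x)=\frac{\sum K_i\{1-m_x(x_i)/y_i\}}{\big(\sum K_i^2\{1-\hat m_x(x_i)/y_i\}^2\big)^{1/2}} .$$
By (A.22), the numerator is $S_0-(s_1/s_2)S_1+O_P(Nh^2)$. By B6, $Nh^2\lesssim n^{-\kappa/2}N^\rho$.

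In the denominator, $1-\hat m_x(x_i)/y_i=\xi_i+O_P(n^{-c})(1-\xi_i)$ and $\sum K(z_i)^2=O_P(V^2)$. So the denominator is $V(1+O_P(n^{-c}))$. Hence $|T_n-Z_n|\lesssim n^{-c}$.

Finally, $|n'-n|=O_P(\sqrt n)$. By the argument used for consistency, the added or deleted observations change $S_0$ by $O_P(n^{1/(2\nu)})$. They change $V$ by at most $C(\sum|\xi_i|^\nu)^{1/\nu}$, summed over those observations, which is of the same order. Since $\eta<1/2$, we have $n^{1/(2\nu)}\lesssim n^{-c}V$. Thus $|Z_n-\tilde Z_n|\lesssim n^{-c}$. Taking $\epsilon$ small completes the proof. □

### A.5 *Proofs of the main results*

PROOF OF THEOREM 2.1. The asserted approximation is unaffected by uniform changes of size $o(1)$ in $\tau_\pm^2$. By Proposition A.4 we may therefore replace $T_n$ by $\tilde Z_n$.

Divide $J\cap[h,1-h]$ into blocks of length $\Delta h$, separated by gaps of length $2h$, with at most one incomplete piece. On a block, $\gamma_n$ varies by $O(h^\kappa)$. So we may freeze $\zeta_\pm(\gamma_n)$ and $\tau_\pm$ at the left endpoint $x_0$, at a cost $o(1)$ in $\tau_\pm^2$.

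With $b$ from Proposition A.2, the points $((x_i-x_0)/h,\,b\xi_i)$, $i\le n'$, form a Poisson process satisfying (A.9). Where necessary we extend its intensity beyond $[0,1]$ by its value at the endpoint, which does not affect $\tilde Z_n$. By Proposition A.3, with its last assertion applied at the smaller level, the probability of a violation in the block is
$$(1+o(1))\frac{\Delta\lambda(\gamma_n(x_0))}{2\pi}\Big(e^{-\tau_+(x_0)^2/2}+e^{-\tau_-(x_0)^2/2}\Big)=O(h).$$
This holds uniformly over blocks, since $x_0$ may be any sequence.

Different blocks depend on disjoint parts of the Poisson process and are independent. The same estimate shows that a violation in a gap or in the incomplete piece has probability at most $C/\Delta+o(1)$. These sets also contribute at most $C/\Delta+o(1)$ to the exponent in the theorem. Multiply over the blocks, let $n\to\infty$, and then let $\Delta\to\infty$. □

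PROOF OF COROLLARY 2.1. The event $\sup\zeta_\pm(\gamma)T_n\le l_h+y_\pm/l_h$ corresponds in Theorem 2.1 to
$$\tau_\pm=(l_h+y_\pm/l_h)\,\zeta_\pm(\gamma_n)/\zeta_\pm(\gamma).$$
If $\beta\ne1$, then $\tau_\pm^2/2=\log(1/h)+y_\pm+o(1)$. If $\beta=1$, then $(2-\gamma_n)l_h^2\to4\eta/(1-\eta)$, and (2.1) subtracts $4\eta I_\pm/(1-\eta)$ from this expression. In both cases Theorem 2.1 gives the product of two Gumbel distribution functions. □

PROOF OF THEOREM 2.2. The definition of $L_h^\alpha$ gives
$$\frac{\lambda(2)}{2\pi h}e^{-(L_h^\alpha)^2/2}\to\tfrac12|\log(1-\alpha)| .$$

Suppose $\beta\ge1$. Then $0<2-\gamma_n\le2/\log N$, so Theorem 2.1 applies with $\tau_\pm=|\zeta_\pm(\gamma_n)|L_h^\alpha$. By (2.1),
$$\tfrac12\big\{(L_h^\alpha)^2-\tau_\pm(x)^2\big\}\to\frac{4\eta I_\pm}{1-\eta}\mathbf 1\{\beta(x)=1\},$$
pointwise and boundedly. Dominated convergence gives the stated limit.

Suppose $\beta<1$ somewhere. Then $\zeta_+(\gamma_n)\le1-c$ on some interval $J$, for large $n$. For any fixed $y>0$ and large $n$, coverage implies $\zeta_+(\gamma_n)T_n\le(l_h^2-y)^{1/2}$ on $J\cap[h,1-h]$. Apply Theorem 2.1 with $(\tau_+^2,\tau_-^2)=(l_h^2-y,\,l_h^2+y)$, and again with both squared levels equal to $l_h^2+y$. The upper limit of the coverage is then at most $\exp(-ce^{y/2})+Ce^{-y/2}$. Let $y\to\infty$.

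Finally, $\Theta$ is a convex function of $\eta/(1-\eta)$. It equals 1 at $\eta=0$ and exceeds 1 at $\eta=1/5$. This proves the last assertion. □

PROOF OF THEOREM 3.1. Fix a point $x_0$ in each interval of the partition, and write $\beta=\beta(x_0)$. The number of responses in that interval not exceeding $t$ is binomial. Since $k_n\sim\sqrt N$, Bernstein's inequality allows us to treat all intervals simultaneously. By Proposition A.4, we may assume $c\le\hat m\le C$.

Suppose $\beta>1+\kappa$. At $t=CN^{-1/4}\log N$ the binomial mean is $o(k_n)$, by (A.4). So, with probability tending to one, $\hat\gamma=2=\gamma_n+O(n^{-c})$.

Suppose $\beta\le1+\kappa$. For $t\asymp N^{-1/(2+2\beta)}$ the mean is $c_*Nt^{1+\beta}(1+O(n^{-c}))$, where $c_*\asymp1$ does not depend on $t$. Hence
$$y_{(jk_n)}=\Big(\frac{jk_n}{c_*N}\Big)^{1/(1+\beta)}\big(1+O_P(n^{-c})\big),\qquad j=1,2,$$
and $\hat\beta=\beta+O_P(n^{-c})$. When the plug-in rule is used, the Lipschitz property of (2.2) gives $\hat\gamma=\gamma_n+O_P(n^{-c})$.

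When instead $y_{(k_n)}$ exceeds the threshold, the last display forces $y:=(\beta-1)\log N\ge\log\log N$. Then
$$(2-\gamma_n(x_0))\log N=\frac{y}{e^{y/2}-1}\to0$$
uniformly, so $\hat\gamma=2$ has the required accuracy. In every case $\gamma_n$ varies by only $O(h^\kappa)$ over the interval. □

PROOF OF THEOREM 3.2. Let $\tau(x)$ be defined like $\hat\tau(x)$, with $\gamma_n$ in place of $\hat\gamma$. The band covers $m$ exactly when
$$\zeta_\pm(\gamma_n)T_n\le\hat\tau\,\zeta_\pm(\gamma_n)/\zeta_\pm(\hat\gamma)$$
on $[h,1-h]$ for both signs. By Theorem 3.1, the smoothness of $\zeta_\pm$ and the continuity of $\lambda$, the square of the right side is $\tau(x)^2+o_P(1)$, uniformly in $x$.

Apply Theorem 2.1 with both squared levels equal to $\tau^2+\epsilon$, and then to $\tau^2-\epsilon$. The lower and upper limits of the coverage lie between $(1-\alpha)^{\exp(\epsilon/2)}$ and $(1-\alpha)^{\exp(-\epsilon/2)}$. Let $\epsilon\to0$. Since the sequence of distributions was arbitrary, the convergence is uniform over $\mathcal P$. □
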